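# Limits to specification testing under smooth spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how complex an unknown spatial covariance can be before every series specification test loses power. The null is a linear regression with $n$ observations, and there are $p$ series terms. The errors form a sub-Gaussian linear process whose covariance is well conditioned, has $d$ well identified parameters, and obeys the smooth spatial dependence condition of Gupta and Qu (2024). If smoothness is measured in the $\ell_1$ norm, their requirement $pd^2/n\to0$ cannot be relaxed. When it fails and $p,d\to\infty$, there are Gaussian models in which no test has uniformly nontrivial power at some fixed multiple of the rate $p^{1/4}/n^{1/2}$. In the Euclidean norm the exact requirement is $pd/n\to0$. Both facts follow from minimax bounds for an arbitrary norm. In higher-order spatial error and moving average models the rate is attainable when $pd\log n/n$ is small and $p\ge\log^2n$, while an example with $pd<n$ permits nothing better than $(p/n)^{1/2}$. If the parameter is instead a univariate $\kappa$-Hölder function, the rate is attainable in every smooth, well identified model if and only if $p=O(n^{4\kappa^2/(2\kappa+1)^2})$.

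## 1 Introduction

Economic units are often linked through several networks at once, and a realistic error model may need many parameters. This creates a difficulty for specification testing. A pattern in the residuals may be due to an omitted nonlinearity or to spatial correlation, and a richer covariance model can explain more such patterns. This paper locates the point at which the two explanations can no longer be told apart.

Gupta and Qu (2024), henceforth GQ, extend the series test of Hong and White (1995) to errors with covariance $\sigma^2\Sigma(\gamma)$, where the dimension $d$ of $\gamma$ may diverge. Their central assumption, smooth spatial dependence, bounds the Fréchet derivative of $\Sigma(\cdot)$. With $p$ series terms, their statistic is asymptotically standard normal and detects alternatives at distance $p^{1/4}/n^{1/2}$. The restriction they place on $d$ is $pd^2/n\to0$.

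Whether this can be improved depends on the norm in which the derivative is bounded. GQ allow a generic norm, work with the Euclidean one in their Proposition 4.1, and verify the condition for general higher-order models in the $\ell_1$ norm. Let $\varsigma$ be the largest ratio of the chosen norm to the Euclidean norm. We consider linear null hypotheses, sub-Gaussian innovations and well conditioned, well identified covariances. If $p\varsigma^2/n$ is small, we show that the smallest detectable mean squared departure from the null has worst-case order
$$
\frac{\sqrt p}{n}+\frac pn\min\left\{1,\ \varsigma\sqrt{d/n}\right\}.
$$
Once $p\varsigma^2\ge n$, the order is $p/n$. The lower bounds apply to every test and every design.

We also treat the standard higher-order error models and dependence through an unknown function. The table shows where the rate $p^{1/4}/n^{1/2}$ is lost, in the worst case over each class.

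| Dependence | Required by GQ | Boundary found here |
|---|---|---|
| Smooth in $\ell_1$ | $d=o(\sqrt{n/p})$ | $d\asymp\sqrt{n/p}$ |
| Smooth in $\ell_2$ | $d=o(\sqrt{n/p})$ | $d\asymp n/p$ |
| Spatial error or moving average, $p\ge\log^2 n$ | $d=o(\sqrt{n/p})$ | $d$ between $n/(p\log n)$ and $n/p$ in order |
| Smooth in a $\kappa$-Hölder function | $p=o(n^{(2\kappa-1)/(2\kappa+2)})$ | $p\asymp n^{4\kappa^2/(2\kappa+1)^2}$ |

The term $\sqrt p/n$ is classical for independent errors; see Baraud (2002) and Ingster and Suslina (2003). Minimax bounds for specification tests with independent data appear in Guerre and Lavergne (2002) and, recently, Sang, Lin and Zhu (2026). Work on spatial models of increasing dimension, such as Gupta and Robinson (2015) and Gupta, Qu, Srisuma and Zhang (2025), gives sufficient growth conditions. Wang, Yang and Tsybakov (2024) obtain minimax detection rates with unknown correlations, but take the variances as known up to scale. The null mean of their quadratic statistic therefore involves at most one unknown scalar, whereas ours is a nonlinear function of $d$ parameters. The negative results of Preinerstorfer and Pötscher (2016) rest on nearly singular covariances, which we exclude. We know of no earlier lower bound for this testing problem in terms of the number of dependence parameters.

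Our lower bounds borrow the idea of placing smooth bumps on a packing from functional estimation; see Ibragimov, Nemirovskii and Khas'minskii (1987) and Koltchinskii and Zhilova (2021). We use the bumps to build a well identified covariance model in which a random misspecification is indistinguishable from noise. The upper bound for standard models combines minimum distance estimation in the manner of Yatracos (1985) with a jackknife version of Maurey's sampling argument (Pisier, 1981).

Section 2 gives the setup and Section 3 the test statistic. Section 4 contains the main bounds. Sections 5 and 6 treat higher-order models and nonparametric dependence, and Section 7 concludes. Proofs are in the appendices.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_R$ are the spectral, Frobenius and maximum absolute row sum norms. We put $\langle A,B\rangle=\operatorname{tr}(A'B)$ and write $A^+$ for the Moore–Penrose inverse. Positive constants $c,C,c_0$ depend only on the fixed quantities $K,\eta,\mu,\lambda,\kappa$ introduced below, and $a\asymp b$ means $ca\le b\le Ca$.

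## 2 Setup

Conditioning on the regressors, write the model as
$$
y=\theta+u,\qquad \theta=(\theta_0(x_1),\ldots,\theta_0(x_n))'.
$$
The null hypothesis states that $\theta$ lies in the column space of a matrix $X$ of rank $k$. Let $Q$ project onto the orthogonal complement of this space, so that the null is $Q\theta=0$. Let $\Psi$ be the matrix of series terms and $P$ the projection onto the column space of $Q\Psi$. We denote the rank of $P$ by $p$ and assume $\max(k,1)\le p\le n/2$. The design is otherwise arbitrary.

A *model* is a known map $\Sigma(\cdot)$ on a known compact convex set $\Gamma$. The parameter space carries an inner product norm $\|\cdot\|_2$ and a second norm $\|\cdot\|_*\ge\|\cdot\|_2$. Until Section 6, $\Gamma\subset\mathbb R^d$ and $\|\cdot\|_2$ is Euclidean. Put
$$
\tau=(\sigma^2,\gamma)\in\mathcal T=[1/2,2]\times\Gamma,\qquad V(\tau)=\sigma^2\Sigma(\gamma).
$$
Both norms are extended to $\tau$ by adding the absolute value of its first coordinate. The true value is $\tau_0$, and $V_0=V(\tau_0)$.

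**Assumption S.1.** $u=B\varepsilon$, where $B$ is nonrandom with countably many columns and $BB'=V_0$. The $\varepsilon_s$ are independent, with mean zero, variance one and $\mathbb E\exp(\varepsilon_s^2/K^2)\le2$.

This is the linear process of Robinson (2011). The tail condition is stronger than the eight moments used by GQ. It matters only for upper bounds, because our lower bounds use Gaussian errors.

**Assumption S.2.** The eigenvalues of $V(\tau)$ lie in $[1/K,K]$ for all $\tau\in\mathcal T$.

**Assumption S.3.** $V$ is continuously Fréchet differentiable, and $\|DV(\tau)h\|\le K\|h\|_*$ for all $\tau\in\mathcal T$ and all $h$.

These correspond to Assumptions R.3 and R.5 of GQ.

**Assumption S.4.** For all $\tau_1,\tau_2\in\mathcal T$,
$$
K^{-1}\|\tau_1-\tau_2\|_2-\delta\ \le\ n^{-1/2}\|V(\tau_1)-V(\tau_2)\|_F\ \le\ K\|\tau_1-\tau_2\|_2+\delta,
$$
where $\delta=0$ except in Section 6.

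This is a quantitative counterpart of GQ's identification condition R.7. With $\delta=0$, it makes the Gaussian information for $\tau$ of order $n$ in every direction, so our negative results do not come from weak identification of the error model. Assumptions S.3 and S.4 then also force $\|h\|_2\le K^2\|h\|_*$ on $\mathcal T-\mathcal T$, so the ordering of the two norms is only a normalization. We take $K$ and $n$ larger than suitable constants throughout.

Fix $\eta\in(0,1/4)$. The *separation* $R(\Sigma)$ of a model is the infimum of those $r$ for which some test has size at most $\eta$ and power at least $1-\eta$ against every $\theta$ with
$$
\|Q\theta\|^2\ge r,\qquad \|P\theta\|^2\ge\|Q\theta\|^2/2. \tag{2.1}
$$
Size and power are uniform over $\tau_0\in\mathcal T$ and errors satisfying Assumption S.1. Tests may be randomized and may depend on the model. The second inequality in (2.1) allows for series approximation error. We write $R^*$ for the supremum of $R(\Sigma)$ over models satisfying Assumptions S.2–S.4.

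Alternatives at distance $p^{1/4}/n^{1/2}$ correspond to $r\asymp\sqrt p$. GQ state local power for a given direction, whereas (2.1) requires it uniformly over directions. Some such uniformity is needed for a lower bound, since a test aimed at one direction detects it at rate $n^{-1/2}$.

## 3 Test statistic

Under the null, $y'Py$ has mean $\operatorname{tr}(PV_0)$ and standard deviation $O(\sqrt p)$. The difficulty is to estimate this mean when the null may be false. Let $\mathcal N$ be a maximal $\rho$-separated subset of $(\mathcal T,\|\cdot\|_2)$, with $\rho=\sqrt{d/n}$ in Section 4. Define
$$
\hat\tau\in\arg\min_{\tau\in\mathcal N}\|Q(yy'-V(\tau))Q\|_F. \tag{3.1}
$$
Estimation over a net goes back to Le Cam (1973) and Birgé (1983).

Our test rejects for large values of $y'Py-\hat F$, with $\hat F=\operatorname{tr}(PV(\hat\tau))$. Section 5 uses a different $\hat F$. For comparison with GQ we also consider the standardized statistic
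$$
\mathscr W_n=\frac{y'\{PV(\hat\tau)P\}^+y-p}{\sqrt{2p}}.
$$
These tests serve to show that our lower bounds are attained. We make no claim of computational efficiency.

## 4 Minimax theory

### 4.1 The separation rate

In this section $1\le d\le n/40$ and
$$
\varsigma=\max_{h\in\mathbb R^d\setminus\{0\}}\|h\|_*/\|h\|_2 .
$$
Thus $\varsigma=1$ for the Euclidean norm and $\varsigma=\sqrt d$ for the $\ell_1$ norm. For the supremum norm on an orthonormal sieve, $\varsigma$ is the quantity $\varsigma(r)$ in Section 6 of GQ.

**Theorem 4.1.** *Under Assumptions S.1–S.4, for every design and every norm $\|\cdot\|_*\ge\|\cdot\|_2$,*
$$
c\left(\sqrt p+p\min\{1,\varsigma\sqrt{d/n}\}\right)\le R^*\le Cp .
$$
*Moreover:*

1. *If $p\varsigma^2\le c_0n$, then $R^*\asymp\sqrt p+p\min\{1,\varsigma\sqrt{d/n}\}$.*
2. *If $p\varsigma^2\ge n$, then $R^*\asymp p$.*

The theorem determines $R^*$ outside the window $c_0<p\varsigma^2/n<1$, across which the order can jump. It leads to an exact condition for the kind of conclusion reached in Theorem 4.4 of GQ.

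**Corollary 4.1.** *Let the errors be Gaussian and $p,d\to\infty$.*

1. *Suppose $p\varsigma^2d/n\to0$. In every sequence of models satisfying Assumptions S.2–S.4, and along every sequence $(\theta,\tau_0)$ with $\|Q\theta\|^2=O(\sqrt p)$,*
$$
\mathscr W_n-\theta'(PV_0P)^+\theta/\sqrt{2p}\ \overset{d}{\longrightarrow}\ N(0,1).
$$
2. *Suppose $\liminf p\varsigma^2d/n>0$. There are $a>0$ and models satisfying Assumptions S.2–S.4 in which the infimum of the power of any test over*
$$
\{(\theta,\tau_0):\ \theta=P\theta,\ a\sqrt p\le\|\theta\|^2\le3a\sqrt p\}
$$
*exceeds its size by at most $o(1)$. If $p\varsigma^2d/n\to\infty$, this holds for every $a>0$.*

In the second case no statistic can be asymptotically standard normal along all null sequences and have a positive drift along all these alternatives. Neither a bias correction nor a bootstrap can help. For the $\ell_1$ norm the dividing condition is $pd^2/n\to0$, exactly as in GQ. For the Euclidean norm it is $pd/n\to0$.

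One might hope to avoid the loss by choosing another $p$. To examine this, fix $k$ and take nested projections $P_q$ of rank $q$, ending with $P_{n-k}=Q$. By analogy with GQ's Assumption R.1, let
$$
\mathcal F_\mu=\{\theta:\ \|(Q-P_q)\theta\|^2\le nq^{-2\mu}\text{ for }1\le q\le n-k\}.
$$
Define $R^*_\mu$ like $R^*$, with the second inequality in (2.1) replaced by $\theta\in\mathcal F_\mu$.

**Corollary 4.2.** *Under Assumptions S.1–S.4 with the $\ell_1$ norm, and for $\mu>1/2$,*
$$
R^*_\mu/n\asymp n^{-4\mu/(4\mu+1)}+(\omega/n)^{2\mu/(2\mu+1)},\qquad \omega=\min\{1,d/\sqrt n\}.
$$

The testing rate for independent data therefore survives exactly when $d=O(n^{1/2-1/(4\mu+1)})$. At $d=\sqrt n$ it has deteriorated to the usual estimation rate.

### 4.2 Least favorable models

When $p\varsigma^2\le n$, the lower bound uses
$$
\Sigma(\gamma)=I_n+W(\gamma-f(\gamma)v)+\tfrac14\varsigma\langle v,\gamma\rangle P .
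$$
Here $W(\cdot)$ is a linear family of weight matrices, $v$ is a Euclidean unit vector with $\|v\|_*=\varsigma$, and $f$ is a sum of smooth bumps.

The last term is the covariance of a random function in the span of the series terms. It looks like misspecification, so its size must be learned from the middle term. That term involves $\langle v,\gamma\rangle$ only through $\langle v,\gamma\rangle-f(\gamma)$, and the bumps are arranged so that the data cannot reveal the value of $f(\gamma)$. The function $f$ has large second derivatives, which smooth spatial dependence permits.

These models also meet GQ's other conditions on the errors.

**Proposition 4.1.** *The Gaussian models used for the lower bounds above satisfy GQ's Assumptions R.3, R.5 (in the norm $\|\cdot\|_*$), R.6, R.7 and R.12. For the $\ell_1$ and $\ell_2$ norms they satisfy R.9. Suppose also that $\|P\|_R$ is bounded and that $d^2\le n$ or $\varsigma^2\ge d$. Then, at the cost of a constant factor in the lower bounds, R.4 and R.11 hold at all parameter values used in the proof.*

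The condition $\varsigma^2\ge d$ always holds for the $\ell_1$ norm. GQ's remaining assumptions with prefix R concern only the regressors and the regression function.

## 5 Higher-order spatial error models

Let $W_1,\ldots,W_d$ be known weight matrices with $\|W_j\|\le1$, not necessarily symmetric. Fix $\lambda\in(0,1)$ and take $\Gamma=\{\gamma:\|\gamma\|_1\le\lambda\}$. The spatial error model (SEM) and the spatial moving average model (SMA) have $\Sigma(\gamma)=B(\gamma)B(\gamma)'$, with
$$
B(\gamma)=\Big(I_n-\sum_{j=1}^d\gamma_jW_j\Big)^{-1}\quad\text{and}\quad B(\gamma)=I_n+\sum_{j=1}^d\gamma_jW_j
$$
respectively. Both satisfy Assumptions S.2 and S.3 in the $\ell_1$ norm. Nevertheless, they tolerate many more parameters than the worst model of that class.

**Theorem 5.1.** *Consider an SEM or SMA satisfying Assumptions S.1 and S.4. For every design with $p\ge\log^2n$ and $pd\log n\le c_0n$, we have $R(\Sigma)\asymp\sqrt p$.*

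For symmetric weights, Assumption S.4 holds if the matrix $(n^{-1}\operatorname{tr}(W_jW_l))_{0\le j,l\le d}$, with $W_0=I_n$, has eigenvalues bounded and bounded away from zero. This is shown in the proof of Theorem 5.2.

With $p=n^{1/4}$, for example, GQ require $d=o(n^{3/8})$, while Theorem 5.1 allows $d$ of order $n^{3/4}/\log n$. The proof does not need $V_0$ to be consistently estimable in spectral norm. The next example shows that only the logarithm could be removed from the bound on $pd$.

Let $n$ and $M$ be powers of two with $2\le M\le n/2$. Number the units $0,\ldots,n-1$ and divide them into consecutive groups of size $M$. Let $X$ be a column of ones and $\Psi$ the group indicators, so that $p=n/M-1$. Define
$$
(W_j)_{il}=\mathbf 1\{i\oplus l=j\},\qquad j=1,\ldots,d, \tag{5.1}
$$
where $\oplus$ adds binary digits modulo two. Each $W_j$ is symmetric and row-normalized, and gives every unit one neighbor.

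**Theorem 5.2.** *For every $d<n$, the SEM and SMA with weights (5.1) satisfy Assumptions S.2–S.4. With the design just described and $d\ge M-1$, both have $R(\Sigma)\asymp p$.*

At $d=M-1$ we have $pd<n$. So, for $p\ge\log^2n$, the separation rises from $\sqrt p$ to $p$ while $d$ grows by a factor of order $\log n$.

The first $M-1$ networks add up to the equal-weights matrix of Case (1991), whose tendency to confound interactions with group effects is well known (Manski, 1993; Kelejian and Prucha, 2002). In our example the confounding occurs although each network is sparse and the information matrix is well conditioned.

## 6 Nonparametric spatial dependence

Following Pinkse, Slade and Brett (2002), GQ also let the covariance depend on an unknown function of distance. Their Assumption NPN.2 bounds the derivative with respect to that function in a supremum norm.

Accordingly, let $\Gamma$ be the unit ball of the Hölder space of order $\kappa>0$ on $[0,1]$. Let $\|\cdot\|_*$ be the supremum norm and $\|\cdot\|_2$ the $L_2$ norm. A finite matrix cannot identify a function exactly, so in Assumption S.4 we allow any tolerance with
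$$
Kn^{-\kappa}\le\delta\le Kn^{-\kappa/(2\kappa+1)}.
$$

**Theorem 6.1.** *In this setting, put $\beta=2\kappa/(2\kappa+1)$. Under Assumptions S.1–S.4, for every design,*
$$
R^*\asymp\sqrt p+p\,n^{-\beta^2/2}+p\,(p/n)^\kappa .
$$
*In particular, $R^*=O(\sqrt p)$ if and only if $p=O(n^{\beta^2})$.*

For comparison, Theorem 6.2 of GQ uses $r$ sieve terms and requires $p^{1/2}\varsigma(r)(r/\sqrt n+r^{-\kappa})\to0$. An orthonormal sieve has $\varsigma(r)\ge\sqrt r$, so this forces $\kappa>1/2$ and $p=o(n^{(2\kappa-1)/(2\kappa+2)})$. For Lipschitz functions their exponent is $1/4$, and the sharp one is $4/9$.

Theorem 6.1 concerns the whole class of smooth models. A particular specification, such as weights equal to the values of the unknown function, may allow more series terms.

## 7 Conclusion

Under $\ell_1$-smooth spatial dependence alone, the condition $pd^2/n\to0$ cannot be weakened by any test. Euclidean smoothness squares the permissible number of parameters, and SEM or SMA structure does so up to a logarithm. Neither allows more in the worst case.

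We have not determined whether the logarithm in Theorem 5.1 is necessary. It is also open whether our upper bounds hold under finitely many moments, or are attained by GQ's likelihood-based statistic.

## Appendix A: Proofs of theorems, corollaries and propositions

Write $S=\|Q\theta\|^2$. The lemmas are stated and proved in Appendix B.

We say that a model *conceals $t$ with error $e$* if there are finite sets $\mathcal T_0,\mathcal T_1\subset\mathcal T$ for which the mixtures
$$
\frac1{|\mathcal T_0|}\sum_{\tau\in\mathcal T_0}N(0,V(\tau))\quad\text{and}\quad\frac1{|\mathcal T_1|}\sum_{\tau\in\mathcal T_1}N(0,V(\tau)+tP)
$$
are within $e$ in total variation.

**Proof of Theorem 4.1.** *Upper bounds.* Lemma B.1 with $\hat F=0$ gives $R^*\le Cp$.

By comparison of volumes, a ball of radius $j\rho$ contains at most $(2j+1)^{d+1}\le e^{4jd}$ points of $\mathcal N$. Since $n\rho^2=d$, Lemma B.2 applies. With probability at least $1-\eta/2$, the quantity $x=\|\hat\tau-\tau^*\|_*$ therefore satisfies
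$$
nx^2/\varsigma^2\le L^2(d+px^2+Sx).
$$
If $L^2p\varsigma^2\le n/2$, this gives $x\le C(\varsigma\sqrt{d/n}+\varsigma^2S/n)$. Also $\|\tau^*-\tau_0\|_*\le\varsigma\rho$. By Assumption S.3 and convexity of $\mathcal T$,
$$
\|V(\hat\tau)-V_0\|\le C\big(\varsigma\sqrt{d/n}+\varsigma^2S/n\big). \tag{A.1}
$$
For $p\varsigma^2\le c_0n$ with $c_0$ small, it follows that
$$
|\hat F-\operatorname{tr}(PV_0)|\le Cp\varsigma\sqrt{d/n}+S/8 .
$$
Lemma B.1 and $R^*\le Cp$ give the upper bound in part 1.

*Lower bounds.* Choose $v$ with $\|v\|_2=1$ and $\|v\|_*=\varsigma$. By the Hahn–Banach theorem there is $\ell$ with $\langle\ell,v\rangle=\varsigma$ and $|\langle\ell,h\rangle|\le\|h\|_*\le\varsigma\|h\|_2$ for all $h$. Then $\|\ell\|_2\le\varsigma$, which forces $\ell=\varsigma v$. Hence $\varsigma|\langle v,h\rangle|\le\|h\|_*$.

Apply Lemma B.5 with $U=\mathbb R^d$, $U_0=v^\perp$, $m=d-1$ and
$$
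s=\min\{\varsigma,\sqrt{n/p}\},\qquad \Gamma=\{\gamma:\|\gamma\|_2\le1,\ s|\langle v,\gamma\rangle|\le1\}.
$$
There are three choices of model.

* The choice $f=0$ has $\Sigma(0)=I_n$. So $R^*\ge\sqrt p$ by Lemma B.3.
* If $p\varsigma^2\ge n$, case (b) applies for any $\rho\le1/s$. It conceals any $t\le1/16$ with error zero.
* If $p\varsigma^2\le n$ and $d\ge9$, case (a) applies for any $\rho\le\min\{\sqrt{m/n},1/\varsigma\}$. It conceals $\varsigma\rho/16$ with error $e^{-m/100}$.

Consequently, whenever $d\ge9$,
$$
\text{every } t\le\tfrac1{32}\min\{1,\varsigma\sqrt{d/n}\}\text{ is concealed by some model with error }e^{-(d-1)/100}. \tag{A.2}
$$

Suppose $p\ge32$. Lemma B.3 gives $R^*\ge p/32$ if $p\varsigma^2\ge n$, and gives the general lower bound if $d>140$. In the remaining cases, either $p<32$, or $d\le140$ and $p\varsigma^2\le n$. The claimed lower bound is then of order $\sqrt p$, which is already proved. ∎

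**Proof of Corollary 4.1.** In part 1 we have $p\varsigma^2/n\to0$, so (A.1) eventually holds with any prescribed probability below one, for a suitable constant. Thus $\|V(\hat\tau)-V_0\|=o_p(p^{-1/2})$.

On the range of $P$, both $PV(\hat\tau)P$ and $PV_0P$ have eigenvalues in $[1/K,K]$. Also $\|Py\|^2=O_p(p)$. Replacing $V(\hat\tau)$ by $V_0$ therefore changes $\mathscr W_n$ by $o_p(1)$. Finally, $y'(PV_0P)^+y$ is chi-squared with $p$ degrees of freedom and noncentrality $\theta'(PV_0P)^+\theta=O(\sqrt p)$. This gives the limit.

For part 2, take $t=2a/\sqrt p$ in (A.2). This is eventually admissible for small $a$, and for every $a$ if $p\varsigma^2d/n\to\infty$. Apply Lemma B.3. ∎

**Proof of Corollary 4.2.** Let
$$
p=\left\lceil\min\{n^{2/(4\mu+1)},(n/\omega)^{1/(2\mu+1)}\}\right\rceil,\qquad P=P_p .
$$
Then $p\to\infty$, $p=o(n)$ and $np^{-2\mu}\asymp\sqrt p+\omega p$. The claim is that $R_\mu^*\asymp np^{-2\mu}$.

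Any $\theta\in\mathcal F_\mu$ with $S\ge2np^{-2\mu}$ has $\|P\theta\|^2\ge S/2$. If $d\ge\sqrt n$, the upper bound follows from $R^*\le Cp$. Otherwise $pd\le Cn^{1/2+1/(2\mu+1)}=o(n)$, and part 1 of Theorem 4.1 applies.

The lower bounds of that theorem use only alternatives with $\theta=P\theta$ and $r\le\|\theta\|^2\le3r$, where $r$ may be any sufficiently small multiple of $\sqrt p+\omega p$. Choose the multiple so that $3r\le np^{-2\mu}$. These alternatives then belong to $\mathcal F_\mu$. ∎

**Proof of Proposition 4.1.** The proof of Lemma B.5 gives $\|\Sigma(\gamma)-I_n\|\le9/16$ and $\|D\Sigma(\gamma)h\|\le\|h\|_*$. These imply the eigenvalue and trace bounds R.3 and R.6 and the derivative bounds R.5 and R.9. The moment condition R.12 holds for Gaussian innovations.

Condition R.7 concerns the ratio of the arithmetic to the geometric mean of the eigenvalues of $\Sigma(\gamma)^{-1}\Sigma(\gamma_0)$. These eigenvalues lie in $[1/4,4]$. Let $\bar t$ be their arithmetic mean. By strong concavity of the logarithm, the log of the ratio is at least a constant times their variance, hence at least
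$$
cn^{-1}\|\Sigma(\gamma_0)-\bar t\,\Sigma(\gamma)\|_F^2\ge c\|\gamma-\gamma_0\|_2^2 .
$$
The last step is Assumption S.4 with the two scale parameters $\bar t^{-1/2}$ and $\bar t^{1/2}$. This proves R.7.

At the parameter values used, $\Sigma$ equals $I_n+W(w)$ or $I_n+W(w)+tP$. Here $w=0$, or $w\in U_0$ with $\|w\|_2=\rho\le\min\{\sqrt{d/n},1/\varsigma\}$. Lemma B.4 gives
$$
\|\Sigma-I_n\|_R\le C\sqrt d\,\|w\|_2+t\|P\|_R .
$$
Under the stated conditions, reducing $\rho$, and with it $t$, by a constant factor makes this at most $1/2$. The binomial series then gives $\|\Sigma^{1/2}\|_R\le2$ and $\|\Sigma^{-1}\|_R\le2$. With the symmetric choice $B=\Sigma^{1/2}$, these are the summability conditions R.4 and R.11. ∎

**Proof of Theorem 5.1.** Since $\Sigma(0)=I_n$, Lemma B.3 gives the lower bound. For the upper bound we construct $\hat F$ in three steps.

*Step 1: an exact linearization.* Put $W_0=I_n$ and $A(a)=\sum_{j=0}^da_jW_j$. Reparametrize by $a=\sigma^{-1}(1,-\gamma')'$ for the SEM and $a=\sigma(1,\gamma')'$ for the SMA. This change is bi-Lipschitz in $\|\cdot\|_2$, with absolute constants. It maps $\mathcal T$ onto
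$$
\mathcal A=\Big\{a:\ 2^{-1/2}\le a_0\le2^{1/2},\ \sum_{j\ge1}|a_j|\le\lambda a_0\Big\},
$$
a polytope with $4d$ vertices. On $\mathcal A$, both $A(a)$ and its inverse are bounded in spectral norm.

For the SEM, $V(a)=\{A(a)'A(a)\}^{-1}$. For $x=(a,b)\in\mathcal A^2$ define
$$
J(a,h)=A(a)'A(h)+A(h)'A(a),\qquad \Lambda_xh=-V(b)\,J\big(\tfrac{a+b}2,h\big)\,V(a).
$$
For the SMA, $V(a)=A(a)A(a)'$, and we define
$$
J(a,h)=A(a)A(h)'+A(h)A(a)',\qquad \Lambda_xh=J\big(\tfrac{a+b}2,h\big).
$$
The increment of a quadratic map is given by its derivative at the midpoint. So in both cases
$$
V(b)-V(a)=\Lambda_x(b-a). \tag{A.3}
$$

Let $b\to a$ in Assumption S.4, first at interior points $a$, and then use continuity. This gives $\|J(a,h)\|_F\asymp\sqrt n\|h\|_2$ for all $a\in\mathcal A$ and $h\in\mathbb R^{d+1}$.

Let $e_0,\ldots,e_d$ be the coordinate vectors. Since $J$ is bilinear and $\mathcal A$ contains $e_0$ and $e_0+\lambda e_j$ for $j\ge1$, we also have $\|J(e_j,h)\|_F\le C\sqrt n\|h\|_2$ for every $j$. Moreover $\|J(a,h)\|\le2\|a\|_1\|h\|_1$, and the first and second partial derivatives of $V(a)$ are bounded in spectral norm.

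Let $\partial$ denote any partial derivative in $x$ of order zero, one or two. The product rule yields
$$
\|\Lambda_xh\|_F\ge c\sqrt n\|h\|_2,\qquad \|\partial\Lambda_xh\|_F\le C\sqrt n\|h\|_2,\qquad \|\partial\Lambda_xh\|\le C\sqrt d\|h\|_2. \tag{A.4}
$$

*Step 2: a family of quadratic forms.* Put $\mathcal L_xh=Q(\Lambda_xh)Q$. Because $I_n-Q$ has rank $k\le p$ and $pd/n$ is small,
$$
\|\mathcal L_xh\|_F\ge(c\sqrt n-C\sqrt{pd})\|h\|_2\ge c\sqrt n\|h\|_2 .
$$
Let $\mathcal L_x^*$ be the adjoint of $\mathcal L_x$. Differentiating the inverse and using (A.4) gives $\|\partial(\mathcal L_x^*\mathcal L_x)^{-1}\|\le C/n$.

Define $\ell_x$ by $\ell_x'h=\operatorname{tr}(P\Lambda_xh)$, so that $\|\partial\ell_x\|_2\le Cp\sqrt d$. The matrices
$$
G_x=\mathcal L_x(\mathcal L_x^*\mathcal L_x)^{-1}\ell_x
$$
satisfy $G_x=QG_xQ$ and
$$
\|\partial G_x\|_F\le Cp\sqrt{d/n},\qquad \|\partial G_x\|\le Cpd/n. \tag{A.5}
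$$
By (A.3), they also satisfy the identity
$$
\langle G_x,V(b)-V(a)\rangle=\ell_x'(b-a)=\operatorname{tr}\{P(V(b)-V(a))\}. \tag{A.6}
$$

*Step 3: the estimator.* Let $\hat a$ minimize $\sup_x|\langle G_x,yy'-V(a)\rangle|$ over $\mathcal A$, and put $\hat F=\operatorname{tr}(PV(\hat a))$. Apply (A.6) to the pair formed by $\hat a$ and the true value. The triangle inequality gives
$$
|\hat F-\operatorname{tr}(PV_0)|\le2\sup_x|\langle G_x,yy'-V_0\rangle|\le C(pd/n)S+2Z,
$$
where
$$
Z=\sup_x|u'G_xu-\mathbb Eu'G_xu|+\sup_x|(Q\theta)'(G_x+G_x')u| .
$$
The polytope $\mathcal A^2$ has $16d^2$ vertices and bounded $\ell_1$ diameter. By (A.5) and Lemma B.6,
$$
\mathbb EZ\le C\left(p\sqrt{\frac{d\log n}{n}}+\frac{pd}{n}\log^2n+\frac{pd}{n}\sqrt{S\log n}\right)\le C(\sqrt p+\sqrt S).
$$
The last step uses $pd\log n\le c_0n$ and $\log n\le\sqrt p$.

By Markov's inequality, $2Z\le C\sqrt p+S/16$ with probability at least $1-\eta/2$. For small $c_0$, also $C(pd/n)S\le S/16$. Lemma B.1 completes the proof. ∎

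**Proof of Theorem 5.2.** We use the notation of the preceding proof. For any symmetric weights, $A(a)$ is symmetric with eigenvalues $\alpha_i\in[c,C]$ on $\mathcal A$. In its eigenbasis, $J(a,h)$ has entries $(\alpha_i+\alpha_l)A(h)_{il}$. Hence (A.3) gives
$$
\|V(b)-V(a)\|_F\asymp\|A(b-a)\|_F .
$$
This proves the criterion for Assumption S.4 stated in Section 5. The weights (5.1) satisfy it because $\operatorname{tr}(W_jW_l)=n\mathbf 1\{j=l\}$.

Let $P_\Psi$ project onto the group indicators. Then $\sum_{j=0}^{M-1}W_j=MP_\Psi$. Choose $a$ so that $A(a)=I_n-(\lambda/2)P_\Psi$ for the SEM and $A(a)=I_n+(\lambda/2)P_\Psi$ for the SMA. We have $a_0\in[3/4,5/4]$ and $\sum_{j\ge1}|a_j|\le\lambda/2$, so $a\in\mathcal A$.

In both cases $V(a)=I_n+tP_\Psi$, where $t>0$ depends only on $\lambda$. The null law $N(0,V(a))$ is also the law of $y$ when $u\sim N(0,I_n)$ and, independently, $\theta\sim N(0,tP_\Psi)$. For such $\theta$ we have $Q\theta=P\theta\sim N(0,tP)$.

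The argument for part 2 of Lemma B.3 now gives $R(\Sigma)\ge tp/2$ when $p\ge16$. Smaller $p$ is covered by part 1 of that lemma. Lemma B.1 gives $R(\Sigma)\le Cp$. ∎

**Proof of Theorem 6.1.** We use three standard facts about the Hölder ball.

First, its metric entropy at radius $\rho$ is at most $C\rho^{-1/\kappa}$ (Kolmogorov and Tikhomirov, 1959).

Second, piecewise Taylor polynomials approximate it uniformly within $Cn^{-\kappa}$ from a linear space of dimension at most $n/80$. Here $C$ depends only on $\kappa$.

Third,
$$
\|h\|_*\le C\|h\|_2^\beta\qquad\text{for }h\in\mathcal T-\mathcal T. \tag{A.7}
$$
For the function component of $h$, Taylor approximation on intervals of length $l\le1$ and equivalence of norms on polynomials give $\|h\|_\infty\le C(l^{-1/2}\|h\|_2+l^\kappa)$. Optimizing over $l$ gives (A.7). The scale component satisfies it because it is bounded.

*Upper bound.* Take $\rho=n^{-\beta/2}$ in (3.1). Then $n\rho^2=\rho^{-1/\kappa}$ and $\delta\le K\rho$, so Lemma B.2 applies. With probability at least $1-\eta/2$, inequality (B.2) holds for $h=\hat\tau-\tau^*$. It holds trivially for $h=\tau^*-\tau_0$.

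For either $h$, put $x=\|h\|_*$. If $Kpx>S/16$, then $Sx\le16Kpx^2$. In that case (B.2) and (A.7) give $x^{2+1/\kappa}\le C(\rho^2+px^2/n)$, and so $x\le C\{\rho^\beta+(p/n)^\kappa\}$. Adding the contributions of the two values of $h$,
$$
|\hat F-\operatorname{tr}(PV_0)|\le Cp\{n^{-\beta^2/2}+(p/n)^\kappa\}+S/8 .
$$
Apply Lemma B.1.

*Lower bound.* Fix a smooth function $\phi$ with support in $(0,1)$ and $\|\phi\|_2=1$. Put $\phi_{z,l}(x)=l^{-1/2}\phi((x-z)/l)$. A signed sum of such functions on disjoint intervals of length $l$ has Hölder norm at most $Cl^{-\kappa-1/2}$. Set
$$
m=\lceil n^{1/(2\kappa+1)}\rceil,\qquad l=\max\{m^{-\beta},p/n\}\le1/2,\qquad v=\phi_{0,l},\qquad s=l^{-1/2}.
$$
Then $ps^2\le n$, and $s|\langle v,h\rangle|\le\|h\|_\infty$ by the Cauchy–Schwarz inequality.

Let $U_0$ have the orthonormal basis $\phi_{z_j,1/(2m)}$, where $z_j=1/2+(j-1)/(2m)$ and $j=1,\ldots,m$. Let $U$ be spanned by $U_0$, $v$ and the piecewise polynomials above. For large $n$ and $K$, the standing conditions of Lemma B.5 hold. Apply it with $\rho=c\,l^{\kappa+1/2}$ and $c$ small.

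If $l=m^{-\beta}$, then $\rho=cm^{-\kappa}$ and $\rho^2\le m/n$. The points required in case (a) have Hölder norm at most $Cc\le1$, so that case applies. If $l=p/n$, then $ps^2=n$ and $\rho v/4\in\Gamma$, so case (b) applies.

Either way, some model conceals
$$
t=c\,l^\kappa/16\asymp n^{-\beta^2/2}+(p/n)^\kappa
$$
with error at most $e^{-m/100}$. For $p\ge32$, Lemma B.3 gives $R^*\ge tp/2$. The model with $f=0$ gives $R^*\ge\sqrt p$, which also covers $p<32$. ∎

## Appendix B: Lemmas

Under Assumptions S.1 and S.2, for any matrix $G$, vector $g$ and $x>0$,
$$
\begin{aligned}
\mathbb P(|u'Gu-\mathbb Eu'Gu|>x)&\le2\exp\big(-c\min\{x^2/\|G\|_F^2,\ x/\|G\|\}\big),\\
\mathbb P(|g'u|>x)&\le2\exp(-cx^2/\|g\|^2).
\end{aligned}\tag{B.1}
$$
The first bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) applied to $B'GB$, using $\|B\|^2\le K$. The second is Hoeffding's inequality for sub-Gaussian variables. Both extend to infinitely many innovations by truncation.

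**Lemma B.1.** *Let Assumptions S.1 and S.2 hold. Suppose that, for every $\theta$, $\tau_0$ and error law, $|\hat F-\operatorname{tr}(PV_0)|\le r+S/8$ with probability at least $1-\eta/2$. Then $R(\Sigma)\le C(\sqrt p+r)$.*

*Proof.* By (B.1), with probability at least $1-\eta/2$,
$$
|u'Pu-\operatorname{tr}(PV_0)|\le C\sqrt p,\qquad |2\theta'Pu|\le C\sqrt S\le S/8+C .
$$
Hence, with probability at least $1-\eta$,
$$
\big|y'Py-\hat F-\|P\theta\|^2\big|\le r_1+S/4,\qquad r_1=C(\sqrt p+r).
$$
Reject when $y'Py-\hat F>r_1$. On this event the test accepts if $S=0$. It rejects if $\|P\theta\|^2\ge S/2$ and $S>8r_1$. ∎

**Lemma B.2.** *Let Assumptions S.1–S.4 hold, with $n\rho^2\ge1$ and $\delta\le K\rho$. Suppose that every ball of radius $j\rho$, $j=1,2,\ldots$, contains at most $\exp(Cjn\rho^2)$ points of $\mathcal N$. Choose $\tau^*\in\mathcal N$ with $\|\tau^*-\tau_0\|_2\le\rho$. For each $\eta'>0$ there is a constant $L\ge1$ such that, with probability at least $1-\eta'$, the difference $h=\hat\tau-\tau^*$ satisfies*
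$$
n\|h\|_2^2\le L^2\big(n\rho^2+p\|h\|_*^2+S\|h\|_*\big). \tag{B.2}
$$

*Proof.* Fix $\tau\in\mathcal N$ for which $h=\tau-\tau^*$ violates (B.2). Put $D=\sqrt n\|h\|_2$, $\Delta=V(\tau)-V(\tau^*)$ and $G=Q\Delta Q$. Then
$$
\sqrt n\rho\le D/L,\qquad \sqrt p\|\Delta\|\le KD/L,\qquad S\|\Delta\|\le KD^2/L^2 .
$$
Since $\|\Delta-G\|_F\le2\sqrt k\|\Delta\|$, Assumption S.4 gives $D/(2K)\le\|G\|_F\le2KD$ for large $L$.

If $\hat\tau=\tau$, comparison of the criterion (3.1) at $\tau$ and $\tau^*$ gives
$$
\tfrac12\|G\|_F^2\le(u'Gu-\mathbb Eu'Gu)+2\theta'Gu+\theta'G\theta+\langle G,V_0-V(\tau^*)\rangle .
$$
The third term on the right is at most $KD^2/L^2$. The fourth is at most $4K^2D^2/L$. For large $L$, the first two must therefore sum to at least $D^2/(16K^2)$.

We have $\|G\|\le K$ and $\|G\theta\|^2\le K\|\Delta\|S\le K^2D^2$. By (B.1), $\mathbb P(\hat\tau=\tau)\le4e^{-cD^2}$, with $c$ free of $L$. Summing over the shells $j\rho<\|h\|_2\le(j+1)\rho$, the probability that (B.2) fails is at most
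$$
4\sum_{j\ge\lfloor L\rfloor}\exp\{(C(j+1)-cj^2)n\rho^2\}.
$$
This is below $\eta'$ for large $L$. ∎

**Lemma B.3.**

1. *If $V(\tau)=I_n$ for some $\tau\in\mathcal T$, then $R(\Sigma)\ge\sqrt p$. More precisely, for each $r\le\sqrt p$, no test of size at most $\eta$ has power $1-\eta$ against all $\theta=P\theta$ with $\|\theta\|^2=r$.*
2. *Suppose a model conceals $t$ with error $e$, and let the errors be Gaussian. The infimum of the power of any test over $\tau_0\in\mathcal T$ and $\theta=P\theta$ with $tp/2\le\|\theta\|^2\le3tp/2$ is at most its size plus $e+8/p$. If $e+8/p\le1/2$, then $R(\Sigma)\ge tp/2$.*

*Proof.* Part 1 is Ingster's classical argument. Give $\theta$ independent, equiprobable coordinates $\pm\sqrt{r/p}$ in an orthonormal basis of the range of $P$. The chi-squared divergence of the resulting Gaussian mixture from $N(0,I_n)$ is $\cosh^p(r/p)-1\le e^{1/2}-1$. The total variation distance is therefore below $1/2$, and average power is below $\eta+1/2<1-\eta$.

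For part 2, draw $\tau_0$ uniformly from $\mathcal T_1$ and, independently, $\theta\sim N(0,tP)$. Then $y$ follows the second mixture in the definition of concealment. Average power thus exceeds size by at most $e$. Since $\|\theta\|^2/t\sim\chi_p^2$, Chebyshev's inequality shows that $\|\theta\|^2$ leaves the stated interval with probability at most $8/p$. ∎

**Lemma B.4.** *Let $U_0\subset U$ be Euclidean spaces with $\dim U_0=m$ and $\dim U\le n/40$. There is a linear map $W$ from $U$ to the symmetric $n\times n$ matrices such that*
$$
\operatorname{tr}W(h)=\operatorname{tr}(PW(h))=0,\qquad \|W(h)\|\le\|h\|_2/4,\qquad \|W(h)\|_F\ge c\sqrt n\|h\|_2 .
$$
*For $h\in U_0$, also $\|W(h)\|_R\le C\sqrt m\|h\|_2$. The constants are absolute.*

*Proof.* Let $1\le q\le n/40$ and $l=4(q+1)$. For $h\in\mathbb R^{q+1}$ put $Z(h)=\sum_jh_jZ_j$, where the $Z_j$ are $l\times l$ matrices whose entries are all independent standard normal.

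The norm of the trilinear form $x'Z(h)z$ is at most twice its maximum over $1/6$-nets of the three unit spheres. Each net needs at most $13^l$ points. By a union bound, with probability above $1/2$,
$$
\|Z(h)\|\le10\sqrt l\|h\|_2\quad\text{for all }h .
$$

An $N_1\times N_2$ standard Gaussian matrix has smallest singular value at least $\sqrt{N_1}-\sqrt{N_2}-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $N_1=l^2$, $N_2=q+1$ and $x=l/4$. Then, with probability above $1/2$,
$$
\|Z(h)\|_F\ge(l/2)\|h\|_2\quad\text{for all }h .
$$

Fix a realization with both properties. Within a given set of $\lfloor n/2\rfloor$ units, place $\lfloor n/(4l)\rfloor\ge n/(8l)$ diagonal copies of
$$
\frac1{40\sqrt l}\begin{pmatrix}0&Z(h)\\Z(h)'&0\end{pmatrix},
$$
with zeros elsewhere. The resulting matrix has trace zero and obeys the spectral and Frobenius bounds. Its absolute row sums are at most $\sqrt l\|h\|_2/4$. Restrict $h$ to a $q$-dimensional subspace on which the matrix is orthogonal to $P$.

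Carry out this construction for $U_0$ on one half of the units, and for its orthogonal complement in $U$ on the other half, omitting a zero-dimensional space. The sum of the two maps has the required properties. ∎

**Lemma B.5.** *Let $U_0\subset U$ be subspaces of $\mathbb R^d$ or $L_2[0,1]$ as in Lemma B.4, with orthogonal projections $\Pi_0$ and $\Pi$. Let $v\in U$ be a unit vector orthogonal to $U_0$. Let $s>0$ satisfy $ps^2\le n$ and $s|\langle v,h\rangle|\le\|h\|_*$ for all $h$. Suppose that, on $\Gamma$,*
$$
\|\gamma\|_2\le1,\qquad s|\langle v,\gamma\rangle|\le1,\qquad \|\gamma-\Pi\gamma\|_2\le\delta/2 .
$$
*Then the model*
$$
\Sigma(\gamma)=I_n+W(\Pi\gamma-f(\gamma)v)+\tfrac14s\langle v,\gamma\rangle P
$$
*satisfies Assumptions S.2–S.4, for $K$ above an absolute constant, in each of two cases:*

* *(a) $f$ is a smooth function of $\Pi_0\gamma$, with $|f|\le1/4$ and $\|\nabla f\|_2\le1$;*
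* *(b) $f(\gamma)=\langle v,\gamma\rangle$ and $ps^2=n$.*

*In case (a), let $m\ge8$, $0<\rho\le\sqrt{m/n}$, and let $e_1,\ldots,e_m$ be an orthonormal basis of $U_0$. Suppose $\Gamma$ contains $w$ and $w+\rho v/4$ for every $w=\rho m^{-1/2}\sum_j\pm e_j$. Then $f$ can be chosen so that the model conceals $s\rho/16$ with error $e^{-m/100}$.*

*In case (b), if $\rho>0$ and $\Gamma$ contains $0$ and $\rho v/4$, the model conceals $s\rho/16$ with error zero.*

*Proof.* *The assumptions.* In both cases $\|\Pi\gamma-f(\gamma)v\|_2\le5/4$. Hence
$$
\|\Sigma(\gamma)-I_n\|\le9/16,\qquad \|D\Sigma(\gamma)h\|\le\|h\|_2/2+\|h\|_*/4\le\|h\|_* .
$$
This gives Assumptions S.2 and S.3. For Assumption S.4, define the bounded map
$$
z(\gamma)=\big(\Pi\gamma-f(\gamma)v,\ s\sqrt{p/n}\,\langle v,\gamma\rangle\big).
$$
It satisfies $\|z(\gamma_1)-z(\gamma_2)\|_2\asymp\|\Pi(\gamma_1-\gamma_2)\|_2$. In case (b) the two sides are equal. In case (a), the maps $x\mapsto x-f(x)v$ and $x\mapsto x+f(x)v$ are mutually inverse on $U$ and both are 2-Lipschitz. The last coordinate of $z$ is 1-Lipschitz in $\Pi\gamma$.

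The matrix $V(\tau)$ is a linear function of $(\sigma^2,\sigma^2z(\gamma))$. The space $W(U)$ is orthogonal to $I_n$ and $P$, and the cosine of the angle between $I_n$ and $P$ is $\sqrt{p/n}\le2^{-1/2}$. This linear function therefore multiplies all lengths by a factor of order $\sqrt n$. The map $(\sigma^2,z)\mapsto(\sigma^2,\sigma^2z)$ is bi-Lipschitz for bounded $z$ and $\sigma^2\in[1/2,2]$. Thus, with absolute constants,
$$
n^{-1/2}\|V(\tau_1)-V(\tau_2)\|_F\asymp|\sigma_1^2-\sigma_2^2|+\|\Pi(\gamma_1-\gamma_2)\|_2 .
$$
Since $\|\gamma-\Pi\gamma\|_2\le\delta/2$, Assumption S.4 follows.

*Concealment.* Set $\sigma^2=1$ and $t=s\rho/16$. In case (b) it suffices to note that $\Sigma(\rho v/4)=\Sigma(0)+tP$.

For case (a), the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{m/8}+1$ sign vectors at mutual Hamming distance at least $m/8$. We can therefore choose $2N\ge2^{m/8}$ points $w_1,\ldots,w_{2N}$ of the stated form, at mutual distance at least $\rho/\sqrt2$.

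Let $g_i$ be the density of $N(0,I_n+W(w_i))$ and $g_0$ that of $N(0,I_n)$. Since $\|W(w_i)\|\le\rho/4\le1/4$,
$$
\int g_i^2/g_0=\det\{I_n-W(w_i)^2\}^{-1/2}\le\exp\|W(w_i)\|_F^2\le e^{m/16}.
$$

Independently for each pair $(w_{2i-1},w_{2i})$, assign one member at random to a set $\mathcal C_0$ and the other to $\mathcal C_1$. This is a form of the soft covering argument of Wyner (1975). Let $\xi_i$ be the corresponding random signs. By two applications of the Cauchy–Schwarz inequality, the expected total variation distance between the two uniform mixtures is
$$
\frac1{2N}\mathbb E\int\Big|\sum_{i=1}^N\xi_i(g_{2i-1}-g_{2i})\Big|
\le\frac1{2N}\int\Big(\sum_{i=1}^{2N}g_i^2\Big)^{1/2}
\le\frac1{2N}\Big(\sum_{i=1}^{2N}\int\frac{g_i^2}{g_0}\Big)^{1/2}.
$$
The right side is at most $2^{-m/16}e^{m/32}\le e^{-m/100}$. Fix an assignment that achieves this bound.

Choose a smooth function $\chi$ on $U_0$ that vanishes outside the ball of radius $1/3$, with $0\le\chi\le\chi(0)=1/4$ and $\|\nabla\chi\|_2\le1$. Put
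$$
f(\gamma)=\rho\sum_{w\in\mathcal C_0}\chi\big((\Pi_0\gamma-w)/\rho\big).
$$
The summands have disjoint supports, so $f$ satisfies (a). Moreover,
$$
\begin{aligned}
\Sigma(w+\rho v/4)&=I_n+W(w)+tP&&(w\in\mathcal C_0),\\
\Sigma(w)+tP&=I_n+W(w)+tP&&(w\in\mathcal C_1).
\end{aligned}
$$
Let $\mathcal T_0$ and $\mathcal T_1$ consist of the parameter values in the first and second lines respectively. The two mixtures in the definition of concealment are those just compared, each convolved with $N(0,tP)$. Convolution does not increase total variation distance. ∎

**Lemma B.6.** *Let Assumptions S.1 and S.2 hold. Let $\mathcal X$ be the convex hull of $N\ge2$ points, with $\ell_1$ diameter at most $C$. Let $x\mapsto G_x$ be a twice continuously differentiable $n\times n$ matrix function. Suppose that, on $\mathcal X$, its partial derivatives of order zero, one and two are bounded by $b_F$ in Frobenius norm and by $b$ in spectral norm. Then, for every vector $g$,*
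$$
\mathbb E\sup_{x\in\mathcal X}|u'G_xu-\mathbb Eu'G_xu|\le C\big(b_F\sqrt{\log N}+b\log^2N\big),
$$
$$
\mathbb E\sup_{x\in\mathcal X}|g'(G_x+G_x')u|\le Cb\|g\|\sqrt{\log N}.
$$

*Proof.* Take a list $z_1,\ldots,z_j$ from the $N$ points, allowing repetitions. Let $\bar z$ be its mean and $\bar z_{-i}$ the mean without $z_i$. Define
$$
H_1=G_{z_1},\qquad H_j=G_{\bar z}-\frac1j\sum_{i=1}^jG_{\bar z_{-i}}\quad(j\ge2).
$$
The increments $\bar z_{-i}-\bar z=(\bar z-z_i)/(j-1)$ sum to zero and have $\ell_1$ norm at most $C/j$. The linear terms in a Taylor expansion about $\bar z$ therefore cancel, and
$$
\|H_j\|_F\le Cb_F/j^2,\qquad \|H_j\|\le Cb/j^2 .
$$
Since $H_j$ does not depend on the order of the list, its set of possible values $\mathcal H_j$ satisfies
$$
\log|\mathcal H_j|\le q_j:=\min\{j\log N,\ N\log(j+1)\}.
$$

Given $x\in\mathcal X$, draw the $z_i$ independently from a distribution on the $N$ points with mean $x$. The sum $\sum_{i\le j}\mathbb EH_i$ telescopes to $\mathbb EG_{\bar z}$, which tends to $G_x$ as $j\to\infty$. Hence, for every linear functional $\Phi$ on matrices,
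$$
\sup_{x\in\mathcal X}|\Phi(G_x)|\le\sum_{j\ge1}\max_{H\in\mathcal H_j}|\Phi(H)| .
$$

Take $\Phi(H)=u'Hu-\operatorname{tr}(HV_0)$. By (B.1) and a union bound, the $j$th maximum has expectation at most $Cj^{-2}(b_F\sqrt{q_j}+bq_j)$. For $\Phi(H)=g'(H+H')u$, the corresponding bound is $Cj^{-2}b\|g\|\sqrt{q_j}$. Both claims now follow from
$$
\sum_jj^{-2}\sqrt{q_j}\le C\sqrt{\log N}
$$
and
$$
\sum_jj^{-2}q_j\le\sum_{j\le N}\frac{\log N}{j}+N\sum_{j>N}\frac{\log(j+1)}{j^2}\le C\log^2N .\qquad∎
$$
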